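\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\tilde O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Benefits of Mixup for Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup trains a classifier on convex combinations of pairs of examples. \citet{zou2023} showed that on data with common features, rare features and noise, it brings the test error of a two-layer convolutional network close to zero, whereas standard training misclassifies about half of the rare data. We give short, self-contained proofs of both theorems in the original parameter regime. For Mixup, we sum the gradient at the origin over all pairs in closed form and show that gradient descent follows the powers of the resulting matrix. Two estimates on this matrix determine the test error, and no individual neuron or noise vector has to be tracked. For standard training, we show that the untrained part of the initialization already outweighs the rare features. The proofs also give an explicit stopping time for Mixup, allow constant step sizes, and extend to unequal mixing weights for inputs and labels.
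\end{abstract}

\section{Introduction}

Mixup \citep{zhang2018} replaces a training set by convex combinations of its inputs, paired with the same combinations of their labels. It often improves test accuracy, and \citet{zou2023} explained this through feature learning. In their model, each class has a common feature and a rare feature, and a fraction $\rho$ of the data carry the rare one. Their main theorem says that a two-layer convolutional neural network (CNN) trained with Mixup reaches test error $o(1/\poly(n))$ from $n$ examples. A companion theorem says that the test error of standard training stays above $\rho/2.01$.

The mechanism they identified is simple. A mixed patch can contain both features of a class, so growth along the common feature drives growth along the rare one. The proof, however, is long. It sorts the mixed examples into sixteen types and bounds the interaction coefficients between features and noise vectors in nine lemmas. It then controls the accumulated noise, runs an induction on the coupled inner products, and compares the growth rates of the two classes. The result for standard training takes a separate analysis in three phases.

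We avoid these steps by treating a gradient step as multiplication by a matrix. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We reprove the negative result for standard training (Theorem \ref{thm:std}) without analyzing common feature learning or noise memorization. One direction that training never updates makes the prediction on rare data nearly a coin toss.

\item We reprove the positive result for Mixup (Theorem \ref{thm:mix}) from an exact formula for one matrix and a telescoping inequality used twice. We stop when the common features have grown by the factor $n^{5/4}$. This is late enough for the rare features to dominate the test noise, and early enough for the dynamics to remain nearly linear.

\item The formula shows that the term coupling common and rare features does not depend on the weight used to mix the labels. The positive result therefore holds when inputs and labels are mixed with different fixed weights, a case that \citet{zou2023} examined experimentally.
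\end{itemize}

The only outside results we use are standard concentration inequalities.

\paragraph{Notations.}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. In a vector or matrix equation, $O(\epsilon)$ stands for a term of norm $O(\epsilon)$. The symbols $\tO$ and $\tilde\Omega$ hide powers of $\log n$. Hidden factors never depend on the dimension, the initialization scale, the step size or the iteration, and $n$ is always sufficiently large. As in \citet{zou2023}, $\poly(n)$ and $\polylog(n)$ are polynomials in $n$ and $\log n$ of sufficiently large constant degree. ``With high probability'' means with probability at least $1-1/\poly(n)$ over the training data and the initialization.

\section{Related Work}

\paragraph{Theoretical Analysis of Mixup.}
The closest work is \citet{zou2023}. The setting, the two theorems and the boosting mechanism, including its strength $\Theta(\rho/P)$ for inputs with $P$ patches, are theirs. We know of no other proof of these theorems. \citet{chidambaram2023} proved that midpoint Mixup learns several features per class in a different multi-view model.

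\paragraph{Data Augmentation.}
The data model descends from \citet{shen2022}, who studied how augmentation changes which features are learned. \citet{oh2024} analyzed Cutout and CutMix on similar data with a smoothed leaky ReLU network, treating CutMix through a convex reparametrization of the loss. These results concern other augmentations and networks, and do not contain the theorems proved here.

\paragraph{Feature Learning from Small Initialization.}
\citet{li2018} analyzed quadratic networks trained from a small initialization. \citet{stoger2021} showed, for low-rank matrix recovery, that the first iterations of gradient descent follow the power method. We borrow this idea in Lemma \ref{lem:linear}. The matrix form of the update is standard for quadratic models; see \citet{ziyin2026} for a general account. The additional difficulty here is that the rare features are much weaker than the sampling error in the matrix being iterated, which Lemmas \ref{lem:A} and \ref{lem:powers} address. Lower bounds in which label-independent test noise dominates the signal are familiar from work on harmful overfitting \citep{cao2022,kou2023}. We apply that idea to the untrained part of the weights.

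\section{Problem Setting}

We recall the setting of \citet{zou2023} in matrix notation.

\subsection{Data Model}

An input is a matrix $X\in\RR^{d\times P}$ whose columns are called patches. Fix orthonormal vectors $v,u,v',u'\in\RR^d$, and let $H$ be the projection onto their orthogonal complement.

\begin{definition}\label{def:data}
A sample $(X,y)\sim\cD$ has a uniform label $y\in\{1,2\}$ and three kinds of patches.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Feature patch.} Its position is uniform in $[P]$. With probability $1-\rho$ it equals the common feature of the class ($v$ if $y=1$, $u$ if $y=2$). Otherwise it equals the rare feature ($v'$ if $y=1$, $u'$ if $y=2$).
\item \textbf{Feature noise.} At most $b$ other patches equal a vector drawn from $\{\alpha v,\alpha u\}$.
\item \textbf{Gaussian noise.} All other patches are independent $N(0,\sigma_p^2H)$ vectors.
\end{itemize}
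The parameters satisfy
\[
d=\omega(n^6),\quad P,b=\polylog(n),\quad \rho=\Theta(n^{-3/4}),\quad \sigma_p=\Theta(d^{-1/2}n^{1/4}),\quad \alpha=\Theta(1/n).
\]
\end{definition}

Two conventions are implicit in the original model. The feature noise vector and its number of copies are independent of the label and the feature, and every input has at least one Gaussian patch. We need these only for Theorem \ref{thm:std}. We encode the label by the sign $s=1$ if $y=1$ and $s=-1$ if $y=2$.

\subsection{Neural Network Function}

The CNN has quadratic activation and width $m=\polylog(n)$. The neurons of output $k\in\{1,2\}$ are the columns of $W_k\in\RR^{d\times m}$, and this output is $F_k(W;X)=\|W_k^\top X\|_F^2$. The prediction is determined by the sign of
\[
f(X)=F_1(W;X)-F_2(W;X)=\sum_{\text{patches }z\text{ of }X}f(z),\qquad f(z):=\|W_1^\top z\|^2-\|W_2^\top z\|^2 .
\]
The test error is $\err(W)=\PP_{(X,y)\sim\cD}[\arg\max_kF_k(W;X)\neq y]$. Ties may be broken arbitrarily.

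\subsection{Training Algorithms}

\paragraph{Initialization.}
The entries of $W_1^{(0)}$ and $W_2^{(0)}$ are i.i.d.\ $N(0,\sigma_0^2)$ with $0<\sigma_0=o(d^{-1/2})$. They are independent of the i.i.d.\ training data $(X_i,y_i)_{i\in[n]}$.

\paragraph{Standard training.}
For $s\in[-1,1]$, the cross-entropy loss against the class probabilities $(1\pm s)/2$ is
\[
\ell(W;X,s)=\tfrac{1+s}{2}\log\big(1+e^{-f(X)}\big)+\tfrac{1-s}{2}\log\big(1+e^{f(X)}\big).
\]
Standard training is gradient descent with step size $\eta$ on the average of $\ell$ over the $n$ examples $(X_i,s_i)$.

\paragraph{Mixup training.}
Fix a constant $\lambda\in(1/2,1)$ and put $\mu=1-\lambda$. Mixup training is gradient descent with step size $\eta$ on the average of $\ell$ over the $n^2$ examples
\[
X_{ij}=\lambda X_i+\mu X_j,\qquad s_{ij}=\lambda s_i+\mu s_j,\qquad i,j\in[n].
\]

\section{Main Theory}

We first state the lower bound for standard training.

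\begin{theorem}\label{thm:std}
Let the data follow Definition \ref{def:data} and let $\eta>0$. With high probability, the iterates of standard training satisfy
\[
\err(W^{(t)})\ge\frac{\rho}{2}\big(1-\tO(n^{-1/4})\big)\ge\frac{\rho}{2.01}\qquad\text{for all }0\le t\le\frac{1}{\rho\eta}.
\]
\end{theorem}

Since $1/\rho=\Theta(n^{3/4})$, this covers every $t\le T=\polylog(n)/\eta$, which is the negative result of \citet{zou2023}. The main theorem concerns Mixup.

\begin{theorem}\label{thm:mix}
Let the data follow Definition \ref{def:data} and let $0<\eta\le1$. There is a deterministic $t_*\le 11\log(n)/\eta$ such that, with high probability, Mixup training satisfies
\[
\err(W^{(t_*)})\le\exp(-n^{1/3}).
\]
\end{theorem}

In particular, for $\eta=1/\poly(n)$ and $T=\polylog(n)/\eta$, some iterate $t\le T$ has test error $o(1/\poly(n))$. This is the positive result of \citet{zou2023}. Neither theorem needs an upper bound on $d$ or a lower bound on $\sigma_0$.

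\section{Overview of the Analysis}

The derivative of $\ell$ with respect to $f(X)$ is $\frac12[\tanh(f(X)/2)-s]$. The gradients of $f(X)$ in $W_1$ and $W_2$ are $2XX^\top W_1$ and $-2XX^\top W_2$. Both algorithms therefore take the form
\begin{equation}\label{eq:update}
\begin{gathered}
W_1^{(t+1)}=(I+\eta G_t)W_1^{(t)},\qquad W_2^{(t+1)}=(I-\eta G_t)W_2^{(t)},\\
G_t=\operatorname*{avg}_{(X,s)}\big[s-\tanh(f_t(X)/2)\big]XX^\top .
\end{gathered}
\end{equation}
Here $f_t$ is $f$ at iteration $t$, and the average runs over the original or the mixed examples.

Let $\Pi$ be the projection onto the span of the four features and all training patches. Its rank is at most $nP+4$, and $G_t=\Pi G_t\Pi$. Hence
\begin{equation}\label{eq:frozen}
(I-\Pi)W_k^{(t)}=(I-\Pi)W_k^{(0)}\qquad\text{for all }t .
\end{equation}
We write $\rho_1$ and $\rho_2$ for the fractions of training examples that contain $v'$ and $u'$.

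\subsection{Feature and Noise Learning of Standard Training}

Without mixing, $v'$ and $u'$ are eigenvectors of every $G_t$, with eigenvalues $O(\rho)$. The weights along them stay at their initial scale. By \eqref{eq:frozen}, the network also keeps a much larger response in a direction selected by the initialization.

\begin{lemma}\label{lem:std}
With high probability there is a unit vector $h$, orthogonal to the four features, such that standard training satisfies, for all $t\le1/(\rho\eta)$,
\[
|f_t(v')|,\ |f_t(u')|\le110\,m\sigma_0^2,\qquad f_t(h)\ge d\sigma_0^2/4 .
\]
\end{lemma}

A Gaussian test patch has a component of order $\sigma_p$ along $h$. This makes the output fluctuate on a scale of at least $d\sigma_p^2\sigma_0^2=\Theta(n^{1/2}\sigma_0^2)$, independently of the label, and so hides the rare feature. Appendix \ref{app:std} gives the proof.

\subsection{Feature and Noise Learning of Mixup Training}

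While the outputs are small, $G_t$ is close to
\[
A=\frac1{n^2}\sum_{i,j}s_{ij}X_{ij}X_{ij}^\top .
\]
This sum can be evaluated exactly. Define
\[
M_k=\frac1n\sum_{i:y_i=k}X_i,\qquad S_k=\frac1n\sum_{i:y_i=k}X_iX_i^\top,\qquad \bar s=\frac1n\sum_is_i .
\]
Averaging over $i,j\in[n]$ gives
\begin{align*}
\operatorname{avg}\,s_{ij}X_iX_i^\top&=\lambda(S_1-S_2)+\mu\bar s(S_1+S_2),\\
\operatorname{avg}\,s_{ij}X_iX_j^\top&=\lambda(M_1-M_2)(M_1+M_2)^\top+\mu(M_1+M_2)(M_1-M_2)^\top .
\end{align*}
The averages of $s_{ij}X_jX_j^\top$ and $s_{ij}X_jX_i^\top$ are the same with $\lambda$ and $\mu$ exchanged. Expanding $X_{ij}X_{ij}^\top$, we obtain
\begin{equation}\label{eq:A}
A=c_1S_1-c_2S_2+2\lambda\mu\big(M_1M_1^\top-M_2M_2^\top\big),
\end{equation}
where $c=\lambda^3+\mu^3$, $c_1=c+\lambda\mu\bar s$ and $c_2=c-\lambda\mu\bar s$. All products between different classes have cancelled. The matrix $M_kM_k^\top$ couples the two features of class $k$, because both occur in $M_k$.

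Since $c=1-3\lambda\mu$ and $\lambda\mu\le1/4$, we may set
\[
a=\frac c2+\frac{\lambda\mu}{2P}\in\Big[\frac18,\frac12\Big],\qquad D=a\,(vv^\top-uu^\top).
\]
The next lemma collects the estimates we need on $A$.

\begin{lemma}\label{lem:A}
With high probability, $\max_i\|X_i\|=O(n^{1/4})$, $A=D+\tO(n^{-1/4})$, and
\[
Av'=\rho_1\Big[c_1v'+\frac{\lambda\mu}{P}v+O(n^{-1/4})\Big],\qquad
Au'=-\rho_2\Big[c_2u'+\frac{\lambda\mu}{P}u+O(n^{-1/4})\Big].
\]
\end{lemma}

The approximation $A\approx D$ is too coarse to detect the rare features, since its error exceeds $\rho$. In the formulas for $Av'$ and $Au'$, the error carries the same small factor $\rho_k$ as the signal.

Let $t_*$ be the least integer with $(1+\eta a)^{t_*}\ge n^{5/4}$. For $\eta\le1$ we have $\log(1+\eta a)\ge\eta\log(9/8)$, so $t_*\le11\log(n)/\eta$. Define the symmetric matrices
\[
B_1=(I+\eta A)^{t_*},\qquad B_2=(I-\eta A)^{t_*}.
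\]
They depend only on the training data, and they describe the trained network.

\begin{lemma}\label{lem:linear}
With high probability, Mixup training satisfies, for $k\in\{1,2\}$,
\[
\big\|W_k^{(t_*)}-B_kW_k^{(0)}\big\|_F=\tO(n^{1/4}\sigma_0),\qquad \big\|W_k^{(t_*)}\big\|_F=\tO(d^{1/2}\sigma_0).
\]
\end{lemma}

Each feature is amplified much more by the matrix of its own class than by the other one.

\begin{lemma}\label{lem:powers}
With high probability,
\begin{align*}
\|B_1v\|,\ \|B_2u\|&=\Theta(n^{5/4}),& \|B_2v\|,\ \|B_1u\|&=\tO(n),\\
\|B_1v'\|,\ \|B_2u'\|&=\Theta(n^{1/2}/P),& \|B_2v'\|,\ \|B_1u'\|&=\tO(n^{1/4}).
\end{align*}
\end{lemma}

In units of $\sigma_0$ and up to logarithmic factors, the correct neurons thus respond to a rare feature with strength $n^{1/2}$. Three responses compete with this, and each has order at most $n^{1/4}$: that of the incorrect neurons, that to feature noise ($\alpha n^{5/4}$), and that to Gaussian noise ($d^{1/2}\sigma_p$). Appendix \ref{app:mix} proves the three lemmas and deduces Theorem \ref{thm:mix}.

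\subsection{Implications for the Interpolation of Labels}

Suppose the labels are mixed as $s_{ij}=\gamma s_i+(1-\gamma)s_j$ for a fixed $\gamma\in[1/2,1]$, while the inputs still use $\lambda$. The computation above again gives \eqref{eq:A}, now with
\[
c=\gamma\lambda^2+(1-\gamma)\mu^2,\qquad c_1,c_2=c\pm\big[(1-\gamma)\lambda^2+\gamma\mu^2\big]\bar s .
\]
The coupling term is unchanged. Also $1/4\le c\le\lambda^2$, so $a\in[1/8,1/2]$ still holds. The proofs use only this range, \eqref{eq:A} and $|c_k-c|\le|\bar s|$, so Theorem \ref{thm:mix} holds for every such $\gamma$. This includes the choice $(\lambda,\gamma)=(0.7,0.8)$ tested in Figure 1 of \citet{zou2023}.

\section{Conclusion}

The separation between Mixup and standard training found by \citet{zou2023} follows from a few matrix estimates. Mixup adds outer products of the class means to the gradient, and these pass growth from the common features to the rare ones. Our arguments establish both test error theorems in full. The original analysis also describes later iterates, including noise memorization under standard training. The theorems do not require those descriptions, and we have not reproved them.

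\appendix

\section{Detailed Proof for Standard Training}\label{app:std}

\subsection{Critical Quantities at the Initialization}

The following lemma serves both algorithms. Its second part is applied only a constant number of times.

\begin{lemma}\label{lem:init}
With high probability, $\rho_1,\rho_2\in[\rho/4,\rho]$. Moreover, let $Q$ be a vector in $\RR^d$ or an orthogonal projection on $\RR^d$, independent of $W_k^{(0)}$. Then with high probability
\[
\tfrac12m\sigma_0^2\|Q\|_F^2\le\|Q^\top W_k^{(0)}\|_F^2\le2m\sigma_0^2\|Q\|_F^2 .
\]
\end{lemma}

\begin{proof}
The count $n\rho_k$ is binomial with mean $n\rho/2=\Theta(n^{1/4})$, so the first claim is a Chernoff bound. Given $Q\ne0$, the middle term has mean $m\sigma_0^2\|Q\|_F^2$ and is a multiple of a $\chi^2_N$ variable with $N\ge m$. Now use the standard bound
\begin{equation}\label{eq:chi}
\PP\big[\chi_N^2\notin[N/2,2N]\big]\le2e^{-N/16}.\qedhere
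\end{equation}
\end{proof}

\subsection{Proof of Lemma \ref{lem:std}}

\begin{proof}
Every training patch either equals $v'$ or is orthogonal to it. By \eqref{eq:update}, $v'$ is therefore an eigenvector of the symmetric matrix $G_t$, with eigenvalue at most $2\rho_1\le2\rho$ in absolute value. For $t\le1/(\rho\eta)$, Lemma \ref{lem:init} gives
\[
\|v'^\top W_k^{(t)}\|^2\le(1+2\rho\eta)^{2t}\,\|v'^\top W_k^{(0)}\|^2\le2e^4m\sigma_0^2\le110\,m\sigma_0^2 .
\]
The same holds for $u'$, which proves the first claim.

Let $w$ be the first column of $W_1^{(0)}$ and put $h=(I-\Pi)w/\|(I-\Pi)w\|$. This vector is orthogonal to the features and independent of $W_2^{(0)}$. By \eqref{eq:frozen}, \eqref{eq:chi} and Lemma \ref{lem:init}, for all $t$,
\[
f_t(h)=f_0(h)\ge\|(I-\Pi)w\|^2-\|h^\top W_2^{(0)}\|^2\ge\Big(\frac{d-nP-4}{2}-2m\Big)\sigma_0^2\ge\frac{d\sigma_0^2}{4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:std}}

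\begin{proof}
Fix training data and an initialization for which Lemma \ref{lem:std} holds. Fix $t\le1/(\rho\eta)$ and put $\beta=110\,m\sigma_0^2$. Draw a test example conditioned on having a rare feature, and let $Z$ be the sum of $f_t$ over its $P-1$ noise patches. The feature patch contributes at most $\beta$ in absolute value, so the example is misclassified whenever $sZ<-\beta$. The sign $s$ is uniform and independent of $Z$. Hence
\[
\err(W^{(t)})\ge\rho\,\PP[sZ<-\beta]=\frac\rho2\,\PP[|Z|>\beta].
\]
Write the first Gaussian patch as $\sigma_pgh+\xi'$, where $g\sim N(0,1)$ is independent of $\xi'\perp h$, and condition on everything except $g$. Then $Z$ is a quadratic polynomial in $g$, say $Z=L(g-r_1)(g-r_2)$ with $r_1,r_2\in\mathbb C$. Its leading coefficient is
\[
L=\sigma_p^2f_t(h)=\Omega(n^{1/2}\sigma_0^2).
\]
If $|Z|\le\beta$, then $g$ is within $\sqrt{\beta/L}$ of $\operatorname{Re}r_1$ or $\operatorname{Re}r_2$. The density of $g$ is below $1/2$, so
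\[
\PP[|Z|\le\beta]\le2\sqrt{\beta/L}=\tO(n^{-1/4}).\qedhere
\]
\end{proof}

\section{Detailed Proof for Mixup Training}\label{app:mix}

Exchanging the two classes swaps $(v,v',B_1)$ with $(u,u',B_2)$ and changes the signs of $A$ and $D$. We therefore prove the class-specific estimates for class $1$ only.

\subsection{Characterization of the Mixup Matrix}

\begin{proof}[Proof of Lemma \ref{lem:A}]
Let $\Xi$ be the matrix whose columns are the $N\le nP\le d$ Gaussian patches of the training set. Given their positions, $\Xi$ is distributed as $\sigma_pH\Gamma$, where $\Gamma\in\RR^{d\times N}$ has i.i.d.\ standard Gaussian entries. We have $\|\Gamma\|\le\sqrt d+\sqrt N+x$ with probability at least $1-2e^{-x^2/2}$ \citep[Corollary 5.35]{vershynin2012}. Taking $x=\sqrt d$ gives, with high probability,
\[
\|\Xi\|\le3\sigma_p\sqrt d=O(n^{1/4}),\qquad \max_i\|X_i\|\le1+b\alpha+\|\Xi\|=O(n^{1/4}).
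\]
Let $\pi_p$ be the fraction of training examples whose feature patch equals $v$ and has position $p$. Its mean is $(1-\rho)/(2P)$. By Hoeffding's inequality, with high probability $\bar s=\tO(n^{-1/2})$ and $\pi_p=1/(2P)+\tO(n^{-1/2})$ for all $p$.

Let $q_p$ be the $p$-th column of $M_1$. Split $q_p$ and $S_1$ into the contributions of the common feature, the rare feature, the feature noise and the Gaussian noise. A sum of at most $n$ distinct columns of $\Xi$ has norm at most $\sqrt n\|\Xi\|$, and $\rho_1\le\rho$ by Lemma \ref{lem:init}. Thus
\begin{align}
q_p&=\pi_pv+O\big(\rho+\alpha+\|\Xi\|/\sqrt n\big)=\frac{v}{2P}+O(n^{-1/4}),\label{eq:q}\\
S_1&=\sum_p\pi_p\,vv^\top+O\big(\rho+b\alpha^2+\|\Xi\|^2/n\big)=\frac12vv^\top+\tO(n^{-1/2}).\notag
\end{align}
In particular $M_1M_1^\top=\sum_pq_pq_p^\top=vv^\top/(4P)+\tO(n^{-1/4})$. Substituting these estimates and their analogues for class $2$ into \eqref{eq:A} gives $A=D+\tO(n^{-1/4})$.

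Every training patch other than $v'$ is orthogonal to $v'$. So $S_1v'=\rho_1v'$, $S_2v'=0$ and $M_2^\top v'=0$, and \eqref{eq:A} gives
\[
Av'=c_1\rho_1v'+2\lambda\mu\sum_p\la q_p,v'\ra\,q_p .
\]
The weights $\la q_p,v'\ra$ are nonnegative and sum to $\rho_1$. Substituting \eqref{eq:q} for the vectors $q_p$ that they multiply proves the formula for $Av'$.
\end{proof}

\subsection{Learning Dynamics}

We compare $G_t$ with $A$, and then $A$ with $D$, by the same inequality.

\begin{lemma}\label{lem:product}
Let $t\le t_*$, and let $C,C_0,\dots,C_{t-1}$ be $d\times d$ matrices of norm at most $a+n^{-1/5}$ with $\|C_\tau-C\|\le\epsilon$ for all $\tau<t$. Then $U=(I+\eta C_{t-1})\cdots(I+\eta C_0)$ satisfies
\[
\|U\|\le2n^{5/4},\qquad \|U-(I+\eta C)^t\|\le22\,\epsilon\,n^{5/4}\log n .
\]
\end{lemma}

\begin{proof}
Each factor has norm at most $\kappa=1+\eta a+\eta n^{-1/5}$. By the definition of $t_*$,
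\[
\kappa^{t_*}\le(1+\eta a)^{t_*}\exp(\eta t_*n^{-1/5})\le\tfrac32n^{5/4}(1+o(1))\le2n^{5/4}.
\]
Replace the factors by $I+\eta C$ one at a time. Each replacement changes the product by at most $\eta\epsilon\kappa^{t-1}$, and $\eta t\le11\log n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Lemma \ref{lem:init} gives $\|\Pi W_k^{(0)}\|_F=\tO(n^{1/2}\sigma_0)$. We show by induction that $\|G_t\|\le a+n^{-1/5}$ for all $t\le t_*$. Suppose this holds at all iterations before $t$. Since $\Pi$ commutes with every $G_\tau$, \eqref{eq:update} and Lemma \ref{lem:product} give
\begin{equation}\label{eq:size}
\|\Pi W_k^{(t)}\|_F\le2n^{5/4}\|\Pi W_k^{(0)}\|_F=\tO(n^{7/4}\sigma_0).
\end{equation}
Each mixed input satisfies $\Pi X_{ij}=X_{ij}$ and $\|X_{ij}\|=O(n^{1/4})$. Using $|\tanh x|\le|x|$ and $\sigma_0^2\le n^{-6}$, we get
\begin{equation}\label{eq:GA}
\begin{split}
\|G_t-A\|&\le\max_{i,j}|f_t(X_{ij})|\,\|X_{ij}\|^2\le\max_k\|\Pi W_k^{(t)}\|_F^2\cdot\max_{i,j}\|X_{ij}\|^4\\
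&=\tO(n^{9/2}\sigma_0^2)=\tO(n^{-3/2}),
\end{split}
\end{equation}
with hidden factors independent of $t$. As $\|A\|\le a+\tO(n^{-1/4})$, this closes the induction.

By \eqref{eq:frozen} and $A=\Pi A\Pi$, both gradient descent and $B_k$ leave $(I-\Pi)W_k^{(0)}$ unchanged. Apply Lemma \ref{lem:product} with $C_\tau=\pm G_\tau$, $C=\pm A$ and the bound \eqref{eq:GA} to obtain
\[
\big\|W_k^{(t_*)}-B_kW_k^{(0)}\big\|_F\le\tO(n^{-3/2}\cdot n^{5/4})\,\|\Pi W_k^{(0)}\|_F=\tO(n^{1/4}\sigma_0).
\]
Finally, \eqref{eq:frozen}, \eqref{eq:size} and Lemma \ref{lem:init} with $Q=I$ give
\[
\|W_k^{(t_*)}\|_F\le\|W_k^{(0)}\|_F+\tO(n^{7/4}\sigma_0)=\tO(d^{1/2}\sigma_0).\qedhere
\]
\end{proof}

\subsection{Common and Rare Feature Learning}

\begin{proof}[Proof of Lemma \ref{lem:powers}]
By Lemmas \ref{lem:A} and \ref{lem:product}, for all $t\le t_*$,
\[
(I\pm\eta A)^t=(I\pm\eta D)^t+\tO(n),\qquad \|(I\pm\eta A)^t\|\le2n^{5/4}.
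\]
Since $Dv=av$ and $Dv'=0$, it follows that
\[
(I\pm\eta A)^tv=(1\pm\eta a)^tv+\tO(n),\qquad (I\pm\eta A)^tv'=\tO(n).
\]
Taking $t=t_*$ proves the claims for $v$. Applying the same bounds to the three terms of $Av'$ in Lemma \ref{lem:A} gives
\[
(I\pm\eta A)^tAv'=\rho_1\Big[\frac{\lambda\mu}{P}(1\pm\eta a)^tv+\tO(n)\Big].
\]
We sum over $t$, using $\eta t_*=O(\log n)$ and $\rho_1=\Theta(n^{-3/4})$:
\[
(I\pm\eta A)^{t_*}v'=v'\pm\eta\sum_{t<t_*}(I\pm\eta A)^tAv'
=\frac{\rho_1\lambda\mu}{aP}\big[(1\pm\eta a)^{t_*}-1\big]v+\tO(n^{1/4}).
\]
The coefficient of $v$ is $\Theta(n^{1/2}/P)$ for the plus sign and $O(\rho)$ for the minus sign.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

\begin{proof}
Write $W_k=W_k^{(t_*)}$ and $f=f_{t_*}$. For each feature $z\in\{v,u,v',u'\}$, the vector $B_kz$ is independent of the initialization. Lemma \ref{lem:init} with $Q=B_kz$ and Lemma \ref{lem:linear} show that, with high probability,
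\[
\|W_k^\top z\|=\Theta(\sqrt m\,\sigma_0)\,\|B_kz\|\pm\tO(n^{1/4}\sigma_0).
\]
Fix training data and an initialization for which these estimates and Lemmas \ref{lem:linear} and \ref{lem:powers} hold. We bound the contribution of each patch of a test example $(X,s)$.

\emph{Feature patch.} By Lemma \ref{lem:powers}, a common feature $z$ has $sf(z)\ge[\Omega(n^{5/2})-\tO(n^2)]\sigma_0^2$, and a rare feature $z$ has $sf(z)\ge[\tilde\Omega(n)-\tO(n^{1/2})]\sigma_0^2$. In both cases $sf(z)\ge\tilde\Omega(n\sigma_0^2)$.

\emph{Feature noise.} For $z\in\{v,u\}$ we have $|f(\alpha z)|=\tO(\alpha^2n^{5/2}\sigma_0^2)=\tO(n^{1/2}\sigma_0^2)$.

\emph{Gaussian noise.} For a neuron $w$ and a Gaussian test patch $\xi$, the inner product $\la w,\xi\ra$ is a centered Gaussian with standard deviation at most $\sigma_p\|w\|$. There are at most $2mP$ such pairs. Outside an event of probability at most $4mP\exp(-n^{2/5}/2)\le\exp(-n^{1/3})$, they all satisfy $|\la w,\xi\ra|\le n^{1/5}\sigma_p\|w\|$. Then every Gaussian patch has
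\[
|f(\xi)|\le n^{2/5}\sigma_p^2\max_k\|W_k\|_F^2=\tO(n^{2/5}d\sigma_p^2\sigma_0^2)=\tO(n^{9/10}\sigma_0^2).
\]

Summing over the $P=\polylog(n)$ patches, we conclude that
\[
sf(X)\ge\big[\tilde\Omega(n)-\tO(n^{9/10})\big]\sigma_0^2>0
\]
with probability at least $1-\exp(-n^{1/3})$ over the test example.
\end{proof}

\end{document}
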